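# Double Descent in Pseudo-Label Validation: Taking the Imputation Penalty to Zero

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-label validation selects a model for an unlabeled target domain by scoring the candidates against imputed labels. Existing theory recommends an imputer with ridge penalty of order $1/n$ and, for generalized linear models, needs the imputer to be accurate pointwise. We ask what happens when the penalty $\lambda$ is lowered further, all the way to zero. For logistic regression with the first-order Sobolev kernel, we determine the worst-case selection overhead up to constants at every small $\lambda$. It has order $\lambda+1/(n^2\lambda)$ for $\lambda\ge n^{-2}$ and $1/n+1/\log^2(e/(n^2\lambda))$ for $\lambda\le n^{-2}$. Validation is thus optimal at $\lambda\asymp1/n$, inconsistent at $\lambda\asymp n^{-2}$, and optimal again once $\lambda\le e^{-c\sqrt n}$. The last range includes the max-margin classifier, which interpolates the noise and outputs hard labels. We also compute the leading bias during the second descent: validation behaves as if the true logit $f^*$ were $f^*+\frac{3}{4L}\tanh(f^*/2)$, where $L=\log(1/(n^2\lambda))$.

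## 1. Introduction

Under covariate shift, the model that validates best on source data need not be the best for the target, and target labels are often unavailable. Wang (2026) proposed to fill in these labels with an imputation model and then validate as usual. For the square loss, he showed that selection is far more sensitive to the imputer's bias than to its variance. Weill & Wang (2026a; 2026b) extended the method to generalized linear models (GLMs). Both analyses lead to an undersmoothed imputer, with penalty of order $1/n$ up to logarithms.

If bias is what matters, why stop at $1/n$? Weill & Wang (2026a) argue that the imputer has to remain consistent, and that hard labels discard the calibration needed by the log-loss. Accordingly, their oracle inequality requires a small pointwise error $\eta$ and pays a term of order $\eta^4$. Yet their ablation, which uses logistic regression with the first-order Sobolev kernel, reports a plateau at small penalties, and their deep imputer is trained to convergence. Their theory does not cover the interpolating regime.

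Work on interpolation points in two directions. Minimum-norm kernel interpolants can be inconsistent in fixed dimension (Rakhlin & Zhai, 2019; Mallinar et al., 2022). On the other hand, Nakkiran & Bansal (2020) conjectured that interpolating classifiers reproduce the label distribution on average, and proved this for the nearest-neighbor rule. Nearest-neighbor imputation is also known to estimate target averages (Abadie & Imbens, 2006; Portier et al., 2023). For a fixed separable dataset, ridge logistic regression converges in direction to the max-margin classifier (Rosset et al., 2003). Gradient descent does so at a logarithmic rate, with a correction determined by the dual coefficients (Soudry et al., 2018). Studies of double descent (Belkin et al., 2019) and of interpolation under shift (Mallinar et al., 2024) concern prediction risk. None of these results gives the cost of validation when $n\to\infty$ and $\lambda\to0$ together.

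We determine that cost for the kernel and loss of the ablation. Theorem 4.1 gives matching upper and lower bounds along the regularization path, with no logarithmic gap. The optimal penalties form two widely separated ranges, and between them lies a range where selection is inconsistent. Theorem 4.2 shows that the slow recovery near zero also occurs for fixed distributions, with or without a shift, and gives its exact constant.

## 2. Pseudo-label validation setup

### 2.1. Kernel logistic imputation under covariate shift

Let $a(u)=\log(1+e^u)$, and let $\sigma=a'$ be the sigmoid. The kernel $\min\{u,v\}$ on $[0,1]$ generates the space
$$\mathcal F=\Big\{f:\ f(0)=0,\ \|f\|_{\mathcal F}^2=\int_0^1 f'^2<\infty\Big\}.$$
The imputer receives $n$ i.i.d. pairs with $x_i\sim\mathcal P$ and $y_i\mid x_i\sim\mathrm{Bernoulli}(p^*(x_i))$, where $p^*=\sigma(f^*)$. For $\lambda>0$, it computes
$$\tilde f_\lambda=\operatorname*{argmin}_{f\in\mathcal F}\Big\{\frac1n\sum_{i=1}^n\big(a(f(x_i))-y_if(x_i)\big)+\frac\lambda2\|f\|_{\mathcal F}^2\Big\},\qquad \tilde p_\lambda=\sigma(\tilde f_\lambda).$$

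### 2.2. The selection overhead

Let $\mathcal Q$ be the target covariate distribution. The target risk and its surrogate are
$$R(f)=\int\big(a(f)-p^*f\big)\,d\mathcal Q,\qquad \widehat R(f)=\int\big(a(f)-\tilde p_\lambda f\big)\,d\mathcal Q,$$
and $\mathcal R(f)=R(f)-R(f^*)$ is the excess risk. Given deterministic candidates $f_1,\dots,f_m\in\mathcal F$, the method selects a candidate $\hat f$ minimizing $\widehat R$. We integrate against $\mathcal Q$ itself, so that all randomness comes from the imputer. The *overhead* is
$$\mathbb E\Big(\sqrt{\mathcal R(\hat f)}-\min_j\sqrt{\mathcal R(f_j)}\Big)^2 .$$
Since $(\sqrt u+\sqrt\xi)^2=\inf_{\epsilon>0}\{(1+\epsilon)u+(1+1/\epsilon)\xi\}$, the squared quantity is the smallest additive term in an oracle inequality of the form used by Weill & Wang (2026a, Theorem 4.1).

## 3. The zero-penalty imputer

The logistic objective has no minimizer at $\lambda=0$, but the pseudo-labels have a limit.

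**Proposition 3.1.** *Let $\mathcal P$ be atomless.*

1. *Almost surely, as $\lambda\downarrow0$, $\tilde f_\lambda/\log(1/\lambda)$ converges to the function of least norm satisfying $(2y_i-1)f(x_i)\ge1$ for all $i$. For all but finitely many $x$, $\tilde p_\lambda(x)$ converges to the label $\tilde p_0(x)$ of the source point nearest to $x$.*
2. *Suppose that $d\mathcal Q/d\mathcal P\le W$, that $f^*$ and the $m\ge2$ candidates are bounded by $A$, and that $p^*$ is right-continuous with total variation $V$. Then the overhead of $\tilde p_0$ is at most $C_AW(\log^2m+V)/n$, even if $f^*\notin\mathcal F$.*

Appendix E gives the proof, whose second part is a standard nearest-neighbor argument. An inconsistent imputer with hard labels can therefore validate at the parametric rate. The main question is what happens between this endpoint and $\lambda\asymp1/n$.

## 4. Model selection analysis along the regularization path

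**Assumption 4.1.** *For a constant $A\ge2$, the following hold.*

1. *$\mathcal P$ is supported on an interval $[0,b]\subseteq[0,1]$, on which it has a density $\rho$ with $1/A\le\rho\le A$.*
2. *$d\mathcal Q/d\mathcal P\le A$.*
3. *$\|f^*\|_{\mathcal F}^2\le A$ and $\max_j\|f_j\|_\infty\le A$.*

Let $\Xi_n(\lambda)$ be the supremum of the overhead over all such instances with $m$ candidates. Define
$$\psi_n(\lambda)=\begin{cases}\lambda+\dfrac1{n^2\lambda},&\lambda\ge n^{-2},\\[2ex]\dfrac1n+\dfrac1{\log^2\big(e/(n^2\lambda)\big)},&0\le\lambda<n^{-2},\end{cases}$$
with $\psi_n(0)=1/n$.

**Theorem 4.1 (Overhead at every penalty).** *There are universal constants $A_0,\lambda_0>0$ with the following property. For $A\ge A_0$, there are $c,C>0$ depending only on $A$ such that*
$$c\,\psi_n(\lambda)\le\Xi_n(\lambda)\le Cm\,\psi_n(\lambda)\qquad\text{for all } n\ge1,\ m\ge2,\ 0\le\lambda\le\lambda_0 .$$
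*The lower bound holds already with $\mathcal Q=\mathcal P$ and two candidates, one of which is $f^*$. Every selection rule has worst-case overhead at least $c/n$.*

The proof is assembled in Appendix D. The following corollary is immediate.

**Corollary 4.1 (Two optimal ranges).** *Fix $m\ge2$ and $A\ge A_0$, and let $\lambda_n\in[0,\lambda_0]$. Then $\Xi_n(\lambda_n)=O(1/n)$ if and only if, for some $c>0$ and all large $n$,*
$$\lambda_n\in\big[0,e^{-c\sqrt n}\big]\cup\big[c/n,\ 1/(cn)\big].$$
*Moreover, $\Xi_n(\lambda_n)\to0$ if and only if $\lambda_n\to0$ and $|\log(n^2\lambda_n)|\to\infty$.*

For $\lambda\ge n^{-2}$, the imputer averages about $n\sqrt\lambda$ neighboring labels. Its pointwise error is $O(\eta)$ with $\eta^4\asymp\psi_n(\lambda)$, by Lemma B.1. In this range the order $\eta^4$ found by Weill & Wang is therefore the true worst-case overhead. For $\lambda<n^{-2}$, the fitted logits grow as the penalty decreases, while the overhead falls. The next theorem describes this second descent exactly.

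**Theorem 4.2 (Bias of a nearly interpolating imputer).** *Fix an instance of Assumption 4.1 with $b=1$ and $\rho$ continuous almost everywhere. Let $n\to\infty$, and suppose that $L=\log(1/(n^2\lambda))$ satisfies $L\to\infty$ and $L=o(\sqrt n)$. Then, for every bounded measurable $g$,*
$$L\int_0^1 g\,(\tilde p_\lambda-p^*)\,dx\ \longrightarrow\ \frac34\int_0^1 g\,p^*(1-p^*)(2p^*-1)\,dx\qquad\text{in probability.}$$

Appendix C contains the proof. The limit does not depend on the source density, and it always favors the locally more likely class.

**Corollary 4.2 (Preference for overconfident models).** *In the setting of Theorem 4.2, let $g^*=\frac34\tanh(f^*/2)$. For every bounded measurable $g$,*
$$L^2\big[\widehat R(f^*+g/L)-\widehat R(f^*)\big]\longrightarrow\frac12\int p^*(1-p^*)\big[(g-g^*)^2-(g^*)^2\big]\,d\mathcal Q$$
*in probability. Hence, unless $f^*=0$ $\mathcal Q$-almost everywhere, the method prefers $f^*+g^*/L$ to $f^*$ with probability tending to one.*

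*Proof.* The bracket on the left equals $\mathcal R(f^*+g/L)-L^{-1}\int g(\tilde p_\lambda-p^*)\,d\mathcal Q$. Expand the first term to second order. Apply Theorem 4.2 to the second, using $2p^*-1=\tanh(f^*/2)$. ∎

The mechanism is local. A label that disagrees with both neighbors is pulled toward zero from two sides, which lowers its margin by an amount of order one. Margins have size about $L$, so the adjacent decision boundaries move toward that point by a fraction of order $1/L$ of the gap. Isolated labels are more often minority labels, so the minority class loses area.

**Remark 4.1 (Size of the effect).** The leading bias in Theorem 4.2 is at most $1/(8\sqrt3L)\approx0.072/L$. This small constant may explain why an experiment of moderate size shows a plateau.

**Remark 4.2 (Other GLMs).** The recovery at zero is not common to all GLMs. In Poisson regression with the same kernel, the empirical loss tends to its infimum as $\lambda\downarrow0$, so the fitted means tend to the observed counts. At relative position $u\in(0,1)$ between adjacent counts $y$ and $y'$, the pseudo-label tends to $y^{1-u}(y')^u$. Where the true mean is a constant $\mu$, Jensen's inequality gives $\mathbb E\,y^{1-u}(y')^u<\mu$, with a gap independent of $n$.

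## 5. Conclusion

Pointwise consistency of the imputer is not necessary for optimal pseudo-label validation. In the model studied here, both the penalty $1/n$ and the max-margin limit are optimal. However, a polynomially small penalty below $n^{-2}$ is a poor substitute for that limit: its worst-case overhead is at least of order $1/\log^2n$.

The results concern one kernel in one dimension, and the proofs use the second-order differential equation satisfied by the fit. They do not settle the case of smoother kernels, higher dimensions or neural imputers. We have not optimized the dependence on $m$ and $A$ in Theorem 4.1.

# Appendices

**Notations.** Constants $c,C$ and those in $O(\cdot)$ depend only on $A$ and on any subscripts shown. We write $\|X\|_{(q)}=(\mathbb E|X|^q)^{1/q}$, $\varepsilon_i=y_i-p^*(x_i)$ and $w=p^*(1-p^*)$. Since $|f^*|\le\sqrt A$, we have $w\ge c$. The bias of the pseudo-labels is $\beta=\mathbb E\tilde p_\lambda-p^*$. In Appendices A–C, $n$ exceeds a sufficiently large constant.

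## A. Preliminaries

### A.1. Rescaling

Stretching $[0,b]$ to $[0,1]$ gives an instance with constant $A^2$ and penalty $\lambda/b$. Since $1/A\le b\le1$, we have $\psi_n(\lambda/b)\asymp\psi_n(\lambda)$. We therefore assume $b=1$ until the last step of Appendix D.

Next, stretch $[0,1]$ to $[0,n]$, keeping the names of all functions. The covariates $t_i=nx_i$ have density $\rho/n$, and $\int_0^n(f^{*\prime})^2\le A/n$. We put $\langle g,h\rangle=n^{-1}\int_0^ngh$, and normalize the norms $\|\cdot\|_1$ and $\|\cdot\|_2$ in the same way.

Write $\kappa=n^2\lambda$ and $f=\tilde f_\lambda$. The optimality condition is
$$\kappa\int_0^nf'\phi'=\sum_i\big(y_i-\sigma(f(t_i))\big)\phi(t_i)\qquad\text{for all }\phi\in\mathcal F.\tag{A.1}$$
Thus $f$ is piecewise linear, $f(0)=f'(n)=0$, and $\kappa f'$ drops by $y_i-\sigma(f(t_i))$ at $t_i$.

For a statistic $X$, let $X^-$ denote its value when the first observation is deleted, and $X^{z,y}$ its value when that observation is replaced by $(z,y)$. Both operations keep $\kappa$ fixed.

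### A.2. Reduction to linear functionals

Define
$$\mathcal V=\sup_{\|g\|_2\le1}\mathbb E\langle g,\tilde p_\lambda-p^*\rangle^2\le1.$$

**Lemma A.1.** *The overhead is at most $Cm\mathcal V$. Conversely, suppose that $\mathcal Q=\mathcal P$, $|f^*|\le1$ and $\mathcal V\le C'\|\beta\|_1^2$. Then some pair of candidates, bounded by $2$ and including $f^*$, has overhead at least $c_{C'}\|\beta\|_1^2$.*

*Proof.* For functions bounded by $A$, Taylor's formula gives $\mathcal R(h)\asymp\|h-f^*\|^2_{L^2(\mathcal Q)}$. Let $j^*$ index the best candidate. Let $g_j$ be $f_j-f_{j^*}$ normalized in $L^2(\mathcal Q)$, or zero if its norm vanishes, and put $T_j=\int g_j(\tilde p_\lambda-p^*)\,d\mathcal Q$. From $\widehat R(\hat f)\le\widehat R(f_{j^*})$,
$$\mathcal R(\hat f)-\mathcal R(f_{j^*})\le\max_j|T_j|\,\|\hat f-f_{j^*}\|_{L^2(\mathcal Q)}\le C\max_j|T_j|\Big(\sqrt{\mathcal R(\hat f)}+\sqrt{\mathcal R(f_{j^*})}\Big).$$
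Consequently,
$$\text{overhead}\le C\,\mathbb E\max_jT_j^2.\tag{A.2}$$
The first claim follows because $\mathcal Q$ has a bounded density.

For the converse, approximate the sign of $\beta$ by some $g\in\mathcal F$ with $|g|\le1$, $\int g^2d\mathcal P\ge1/2$ and $\int g\beta\,d\mathcal P\ge c\|\beta\|_1$. Put $T=\int g(\tilde p_\lambda-p^*)\,d\mathcal P$ and $\tau=\mathbb ET/2$. The Paley–Zygmund inequality gives $\mathbb P(T\ge\tau)\ge\tau^2/\mathbb ET^2\ge c_{C'}$. On this event,
$$\widehat R(f^*+\tau g)-\widehat R(f^*)\le\tau^2/8-\tau T<0.$$
The method then selects $f^*+\tau g$, whose excess risk is at least $c\tau^2$. ∎

**Lemma A.2.** *Let $X(t)$ be a bounded statistic, symmetric in the observations. If $\|X^{z,y}(t)-X^-(t)\|_{(2)}\le\omega(t-z)$ for all $t,z,y$, then*
$$\operatorname{Var}\langle g,X\rangle\le\frac An\Big(\int\omega\Big)^2\|g\|_2^2.$$

*Proof.* The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) bounds the variance by $n\,\mathbb E\langle g,X-X^-\rangle^2$. By Minkowski's inequality, this is at most $An^{-2}\int(|g|*\omega)^2$. Apply Young's convolution inequality. ∎

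### A.3. A local bound on the logits

Let $N_y(I)$ count the observations in an interval $I\subseteq[0,n]$ with label $y$, and let $N=N_0+N_1$. Put $c_0=\sigma(-\sqrt A)/(2A)$. Call $I$ *good* if
$$c_0|I|\le N_y(I)\le2A|I|\qquad\text{for } y=0,1.$$
Call a location $t$ *$\ell$-regular* if every interval of length at least $\ell$ that meets $[t-\ell,t+\ell]$ is good. Let $r_t$ be the least integer $\ell\ge2/c_0$ for which $t$ is $\ell$-regular.

If $\ell\ge r_t$, an interval of length at most $\ell$ that meets $[t-r_t,t+r_t]$ contains at most $4A\ell$ points. This follows by enlarging it to length $\ell$, and it is trivial if $\ell>n$.

**Lemma A.3.** *The following hold, even if up to two observations are deleted or replaced by deterministic ones.*

1. *For $\ell\ge1$, $t$ fails to be $\ell$-regular with probability at most $Ce^{-c\ell}$. In particular, $\mathbb P(r_t>\ell)\le Ce^{-c\ell}$.*
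2. *On $[t-r_t,t+r_t]\cap[0,n]$, we have $|f|\le C+\max\{0,\log(r_t^2/\kappa)\}$.*

*Proof.* For the original sample, $2c_0|I|\le\mathbb EN_y(I)\le A|I|$. Sandwich $I$ between two intervals with integer endpoints. If $I$ is long and not good, one of their counts deviates from its mean by at least $c|I|$. By Chernoff's bound, this has probability at most $Ce^{-c|I|}$. There are $O(j+\ell)$ relevant integer intervals of length $j$, and summing over $j\ge\ell-2$ proves part 1. Changing two observations affects only the constants.

For part 2, let $B=\log(2A/c_0)$, and suppose that $M=f(z)>B+1$ at a point $z$ of the window. Let $I$ be the component of $\{f>B\}$ containing $z$. The slope of $f$ is positive just inside the left end of $I$ and nonpositive just inside the right end. Hence $\sum_{t_i\in I}(y_i-\sigma(f(t_i)))>0$, which forces $N_1(I)>e^BN_0(I)$. So $I$ is not good, and therefore $|I|<r_t$ and $N(I)\le4Ar_t$.

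Now use $\phi=\min\{1,(f-M+1)_+\}\mathbf 1_I$ in (A.1). It rises from $0$ to $1$ within $I$, so
$$\frac\kappa{r_t}\le\kappa\int\phi'^2=\kappa\int f'\phi'\le N(I)e^{1-M}\le4Ar_te^{1-M}.$$
This bounds $M$. Exchanging the labels gives the bound on $-f$. ∎

## B. Analysis above the interpolation threshold

In this section $1\le\kappa\le n^2$. Put $k=\sqrt\kappa$ and $\eta^2=1/k+k/n$, so that $\eta^4\asymp\psi_n(\lambda)$ and $\eta^4\ge1/n$. Let $e=f-f^*$.

### B.1. Pointwise error and influence

**Lemma B.1.** *For every $t$ and $q\ge1$, $\big\|\sup_{|z-t|\le1}|e(z)|\big\|_{(q)}\le C_q\eta$. The same holds for $e^-$.*

*Proof.* Let $f^\circ\in\mathcal F$ minimize $\int(h-f^*)^2+\kappa\int h'^2$. Then $\kappa f^{\circ\prime\prime}=f^\circ-f^*$ and $f^{\circ\prime}(n)=0$. Comparison with $h=f^*$ gives $\int(f^\circ-f^*)^2\le A\kappa/n$ and $\int(f^{\circ\prime})^2\le A/n$. Since $\|h\|_\infty^2\le2\int|hh'|$ on $\mathcal F$, we get $\|f^\circ-f^*\|_\infty\le C\eta$.

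Define
$$Z=1+\sqrt k\,\sup_J\frac{|\sum_{t_i\in J}\varepsilon_i|}{k+|J|},$$
where $J$ ranges over the intervals meeting $[t-1,t+1]$. Condition on the covariates and apply the Doob and Hoeffding inequalities. The supremum of the numerator over $|J|\le2^jk$ then has $q$-th moment norm at most $C_q\sqrt{2^jk}$. Summing over $j\ge0$ gives $\|Z\|_{(q)}\le C_q$.

Put $u=f-f^\circ$, and suppose that $M=u(z_0)>0$ with $|z_0-t|\le1$. Let $I$ be the component of $\{u>M/2\}$ containing $z_0$, and let $\alpha$ be its left endpoint. For $t_i\in I$,
$$y_i-\sigma(f(t_i))\le\varepsilon_i+C\eta-c\min\{M,1\}.$$
The left derivative of $u$ at the right end of $I$ is nonpositive. For $z\in[\alpha,z_0)$, integrating $-\kappa u''$ over $J=I\cap(z,n]$ therefore yields
$$\kappa u'(z+)\le CZ\eta\big(k+|J|+N(J)\big)-c\min\{M,1\}N(J).\tag{B.1}$$
There are two cases.

- If $|I|\ge k+r_t$, then $I$ is good. Taking $z=\alpha$, where $u'(\alpha+)\ge0$, gives $\min\{M,1\}\le CZ\eta$.
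- If $|I|<k+r_t$, integrating (B.1) from $\alpha$ to $z_0$ gives $M\le CZ\eta(k+r_t)^2/\kappa\le CZr_t^2\eta$.

Lemma A.3 also gives $M\le Cr_t$, so in both cases $M\le CZr_t^3\eta$. The same argument applies to $-u$ and to the sample with one point deleted. Taking moments finishes the proof. ∎

**Lemma B.2.** *For all $t,z,y$,*
$$\|f^{z,y}(t)-f^-(t)\|_{(2)}\le\frac Ck\Big(1+\frac{|t-z|}k\Big)^{-2}.\tag{B.2}$$
*If $y\sim\mathrm{Bernoulli}(p^*(z))$ is independent of the other observations, then*
$$\mathbb E\sigma(f^{z,y}(z))=\mathbb E\sigma(f(z))+O(\eta^3).\tag{B.3}$$

*Proof.* Let $w_i^y$ be the average of $\sigma'$ between $f^-(t_i)$ and $f^{z,y}(t_i)$. Subtracting the two versions of (A.1) shows that
$$f^{z,y}-f^-=\big(y-\sigma(f^{z,y}(z))\big)\Gamma_y,\tag{B.4}$$
where $\Gamma_y$ is the maximizer in
$$\Gamma_y(z)=\max_{\phi\in\mathcal F}\Big\{2\phi(z)-\kappa\int\phi'^2-\sum_{i\ge2}w_i^y\phi(t_i)^2\Big\}.\tag{B.5}$$

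*Deterministic bounds.* Write $\Gamma=\Gamma_y$ and $W(J)=\sum_{i\ge2:\,t_i\in J}w_i^y$. Replacing $\phi$ by $|\phi|$ in (B.5) shows that $\Gamma\ge0$. The function $\kappa\Gamma'$ rises by $w_i^y\Gamma(t_i)$ at $t_i$, drops by $1$ at $z$, and vanishes at $n$. It follows that $\Gamma$ is nondecreasing on $[0,z]$ and nonincreasing on $[z,n]$. Also, $\kappa|\Gamma'|\le1$ and $\sum_iw_i^y\Gamma(t_i)\le1$. Thus, for every interval $J\ni z$,
$$\Gamma(z)\le\min\Big\{\frac n\kappa,\ \frac1{W(J)}+\frac{|J|}\kappa\Big\}.\tag{B.6}$$

Split the segment from $z$ to $t$ into consecutive intervals $J_1,J_2,J_3$ of length $\ell$. At the common endpoint of $J_1$ and $J_2$, we have $\Gamma\le1/W(J_1)$. On $J_2$, we have $\kappa|\Gamma'|\ge W(J_3)\Gamma(t)$. Since $\Gamma\ge0$,
$$\Gamma(t)\le\frac\kappa{\ell\,W(J_1)W(J_3)}.\tag{B.7}$$

*Proof of (B.2).* Let $k\le r\le\ell$. Apply Lemma A.3 to both samples at the integers within distance $3\ell+1$ of $z$. Outside an event of probability $C\ell e^{-cr}$, all the weights in $[z-3\ell,z+3\ell]$ are at least $c\kappa/r^2$, and every subinterval $J$ of length at least $r$ satisfies
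$$W(J)\ge c|J|\kappa/r^2.$$
With $r=\ell$, (B.6) gives $\mathbb P(\Gamma(z)>C\ell/\kappa)\le C\ell e^{-c\ell}$ for all $\ell\ge k$. Hence $\|\Gamma(z)\|_{(q)}\le C_q/k$, which proves (B.2) for $|t-z|\le3k$.

If $|t-z|=3vk$ with $v\ge1$, take $\ell=vk$ and $r=v^{1/4}k$. Then (B.7) gives $\Gamma(t)\le C/(kv^2)$ outside an event of probability $Cvk\exp(-cv^{1/4}k)\le Cv^{-8}$. On that event, use $\Gamma(t)\le\Gamma(z)$ and the Cauchy–Schwarz inequality.

*Proof of (B.3).* Let $S=\Gamma_0(z)+\Gamma_1(z)$. Since $\log\sigma'$ is $1$-Lipschitz, (B.4) gives $e^{-S}\le w_i^1/w_i^0\le e^S$. By (B.5), the same bounds hold for $\Gamma_1(z)/\Gamma_0(z)$. Hence $|\Gamma_1(z)-\Gamma_0(z)|\le S^2$, and
$$\sigma(f^{z,y}(z))-\sigma(f^-(z))=\sigma'(f^-(z))\,\Gamma_0(z)\,\big(y-\sigma(f^-(z))\big)+O(S^2).$$
The average of the right side over $y$ is $O(S|e^-(z)|+S^2)$. Its expectation is $O(\eta/k+k^{-2})=O(\eta^3)$. Finally, averaging (B.2) over the first observation gives $\mathbb E|f(z)-f^-(z)|\le C/n=O(\eta^3)$. ∎

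### B.2. Bounds on the bias

Write $\nabla_d^2h(t)=h(t-d)-2h(t)+h(t+d)$.

**Lemma B.3.** *We have $\mathcal V\le C\eta^4$. Moreover, for $0<d<n/2$, the function $F=f^*+(p^*-\frac12)\mathbb Ee^2$ satisfies*
$$\frac1n\int_d^{n-d}|\nabla_d^2F|\le C\Big(1+\frac{d^2}\kappa\Big)\big(\|\beta\|_1+\eta^3\big).\tag{B.8}$$

*Proof.* Take expectations in (A.1). Exchangeability and (B.3) give
$$\kappa\int(\mathbb Ef)'\phi'=-\int\big(\rho\beta+O(\eta^3)\big)\phi\qquad\text{for all }\phi\in\mathcal F,\tag{B.9}$$
where the error function does not depend on $\phi$. With $\bar e=\mathbb Ee$, Taylor's formula and Lemma B.1 give
$$\beta=w\bar e+w\big(\tfrac12-p^*\big)\mathbb Ee^2+O(\eta^3).\tag{B.10}$$

Use $\phi=\bar e$ in (B.9), and note that $(\mathbb Ef)'\bar e'\ge-(f^{*\prime})^2/4$. This yields
$$c\|\bar e\|_2^2\le C\kappa/n^2+C\eta^2\|\bar e\|_2.$$
Thus $\|\bar e\|_2\le C\eta^2$, and then $\|\beta\|_2\le C\eta^2$. Lemma A.2 and (B.2) give $\operatorname{Var}\langle g,\sigma(f)\rangle\le C\|g\|_2^2/n$. Together these prove the bound on $\mathcal V$.

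By (B.10), $\mathbb Ef=F+\beta/w+O(\eta^3)$. By (B.9), $\kappa(\mathbb Ef)''=\rho\beta+O(\eta^3)$. Substitute both into the identity
$$\nabla_d^2(\mathbb Ef)(t)=\int(d-|s|)_+\,(\mathbb Ef)''(t+s)\,ds$$
and integrate over $t$ to obtain (B.8). ∎

Inequality (B.8) shows that the pseudo-labels are biased whenever $F$ oscillates at scale $k$. The oscillation can come from the signal or from the imputer's variance.

**Lemma B.4.** *There are universal constants $k_1\ge1$ and $\lambda_0\in(0,1)$ with the following property. For $k_1\le k\le\sqrt{\lambda_0}\,n$, some instance with $A=2$, $\mathcal Q=\mathcal P$ and $|f^*|\le1$ satisfies $\|\beta\|_1\ge c\eta^2$.*

*Proof.* **Case $k\ge\sqrt n$.** Take $\rho=1$, $f^*(t)=(k/n)\sin(t/k)$ and $d=\pi k$. Then $\eta^2\asymp k/n$, $\nabla_d^2f^*=-4f^*$ and $F=f^*+O(\eta^4)$. For small $\lambda_0$, (B.8) gives the claim.

**Case $k\le\sqrt n$.** Here $\eta^2\asymp1/k$. Take $f^*(t)=\min\{t/n,1/2\}$. Let $K$ be a large constant, and place in $[n/2,n]$ the largest possible even number of consecutive blocks of length $d=3Kk$. Let $\rho$ alternate between $1/2$ and $3/2$ on these blocks, and equal $1$ elsewhere.

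We estimate $\mathbb Ee(t)^2$ for $t$ in the middle third of a block. The argument is a local form of the equivalent-kernel linearization (Silverman, 1984; Cox & O'Sullivan, 1990). On $U=[t-Kk,t+Kk]$, both $\rho$ and $f^*$ are constant. Put $\gamma=\sqrt{\rho w}$ and
$$\phi(z)=\frac{\sinh\big(\gamma(K-|z-t|/k)\big)}{2k\gamma\cosh(\gamma K)}\,\mathbf 1_U(z).$$
Integration by parts and (A.1) give
$$e(t)-\frac{e(t-Kk)+e(t+Kk)}{2\cosh(\gamma K)}=\kappa\int e'\phi'+\gamma^2\int e\phi=\sum_i\varepsilon_i\phi(t_i)-E_1-E_2,\tag{B.11}$$
where, with $\zeta=(\sigma(f)-p^*)\phi$,
$$E_1=\int\rho\,(\sigma(f)-p^*-we)\,\phi,\qquad E_2=\sum_i\zeta(t_i)-\int\rho\zeta.$$

Since $\int\phi\le C$, Lemma B.1 gives $\|E_1\|_{(2)}\le C/k$.

To bound $E_2$, cover $U$ by unit intervals. Lemma B.1 gives $\|\sup_U|e|\|_{(8)}\le C_Kk^{-3/8}$. Comparing each slope of $e$ with its mean slope on $U$, and using (A.1), we find
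$$\sup_U|e'|\le\frac{\sup_U|e|}{Kk}+\frac1\kappa\Big(\sup_{J\subseteq U}\Big|\sum_{t_i\in J}\varepsilon_i\Big|+N(U)\sup_U|e|\Big),$$
where $J$ ranges over intervals. The right side has fourth moment norm $O_K(k^{-11/8})$. Since $\int|\phi'|\le C/k$, the same bound holds for $\int|\zeta'|$. Integration by parts gives
$$|E_2|\le\sup_{J\subseteq U}\big|N(J)-\rho|J|\big|\int|\zeta'|.$$
The first factor has fourth moment norm $O_K(\sqrt k)$. This follows from binomial moments and the Dvoretzky–Kiefer–Wolfowitz inequality, applied conditionally on $N(U)$. Hence $\|E_2\|_{(2)}\le C_Kk^{-7/8}$.

The boundary term in (B.11) has second moment norm at most $Ce^{-\gamma K}k^{-1/2}$, with $C$ independent of $K$. Also,
$$k\,\mathbb E\Big(\sum_i\varepsilon_i\phi(t_i)\Big)^2=k\gamma^2\int\phi^2\longrightarrow\frac1{4\gamma}\qquad\text{as }K\to\infty,$$
and this expression does not depend on $k$. Choosing first $K$ and then $k_1$ large therefore makes $k\,\mathbb Ee(t)^2$ uniformly as close as we wish to $1/(4\sqrt{\rho w})$.

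This value differs between neighboring blocks, and $p^*=\sigma(1/2)>1/2$ on all of them. Thus $|\nabla_d^2F|\ge c/k$ on the middle third of every block except the first and last. Since $n/k\ge k_1$, these sets occupy a fixed fraction of $[0,n]$. After enlarging $k_1$ to absorb the $\eta^3$ term, (B.8) gives $\|\beta\|_1\ge c/k$. ∎

## C. Analysis below the interpolation threshold

Let $L=\log(1/\kappa)$ exceed a sufficiently large constant. Relabel the observations so that $t_1<\dots<t_n$, and put
$$\Delta_j=t_{j+1}-t_j,\qquad s_j=2y_j-1,\qquad h_j=s_jf(t_j).$$
For $1<j<n$, equation (A.1) reads
$$\sigma(-h_j)=\kappa\Big[\frac{h_j-s_js_{j-1}h_{j-1}}{\Delta_{j-1}}+\frac{h_j-s_js_{j+1}h_{j+1}}{\Delta_j}\Big].\tag{C.1}$$
Let $\tilde p_0$ be the nearest-neighbor label, and let $\delta=\sigma(f)-\tilde p_0$.

### C.1. The fit on one gap

Fix $t$, and let $\mathcal I_t$ be the event that $[t-r_t,t+r_t]\subseteq[0,n]$. On $\mathcal I_t$, each half of this window is good and so contains at least four points. Write $t=t_i+u\Delta_i$ with $u\in(0,1)$, and define
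$$\Lambda=\max\{C_1r_t^2,\Delta_{i-2}^{-1},\dots,\Delta_{i+2}^{-1}\}.$$
By Lemma A.3, we can choose $C_1\ge3$ so that $|f|\le L+\log\Lambda$ on the window. The five gaps lie in $[1/\Lambda,\Lambda]$. Finally, define
$$H=\mathbf 1\{y_{i+2}\ne y_{i+1}\}\log\Big(1+\frac{\Delta_i}{\Delta_{i+1}}\Big)-\mathbf 1\{y_{i-1}\ne y_i\}\log\Big(1+\frac{\Delta_i}{\Delta_{i-1}}\Big).$$
When $y_i\ne y_{i+1}$, this is the log-ratio of two max-margin dual coefficients, as in the fixed-sample correction of Soudry et al. (2018). We need that correction with errors uniform in $n$.

**Lemma C.1.** *There is a constant $C_2\ge2$ such that, on $\mathcal I_t$,*
$$|\delta(t)|\le D(t):=\min\big\{1,\Lambda^{C_2}e^{-L|u-1/2|}\big\}.\tag{C.2}$$
*If in addition $\Lambda\le L^{1/4}$, then either $y_i=y_{i+1}$ and $|\delta(t)|\le e^{-L/2}$, or $y_i\ne y_{i+1}$ and*
$$s_if(t)=\big(2L+O(\log L)\big)\big(\tfrac12-u\big)+H/2+O(L^{-1/3}).\tag{C.3}$$

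*Proof.* If $\log\Lambda>L/4$, then $D(t)=1$. Otherwise, for $i-1\le j\le i+2$, (C.1) gives $\sigma(-h_j)\le5\kappa\Lambda L<1/2$. Hence $e^{-h_j}\le10\kappa\Lambda L$. Together with the upper bound on $|f|$, this shows that
$$|h_j-L|\le\log(10L\Lambda),\qquad h_j\ge L/2.\tag{C.4}$$
If $y_i=y_{i+1}$, then $s_if\ge L/2$ throughout the gap, and both claims follow.

Suppose that $y_i\ne y_{i+1}$. Linearity of $f$ on the gap gives
$$s_if(t)=(h_i+h_{i+1})\big(\tfrac12-u\big)+\tfrac12(h_i-h_{i+1}).\tag{C.5}$$
If $\Lambda\le L^{1/4}$, substitute (C.4) into (C.1) to get
$$\sigma(-h_i)=\frac{2\kappa L}{\Delta_i}\Big[1+\mathbf 1\{y_{i-1}\ne y_i\}\frac{\Delta_i}{\Delta_{i-1}}+O\Big(\frac{\log L}{\sqrt L}\Big)\Big].$$
The mirror-image formula holds for $h_{i+1}$. Since $\log\sigma(-h_j)=-h_j+O(e^{-L/2})$, taking logarithms gives $h_i-h_{i+1}=H+O(L^{-1/3})$. This proves (C.3), and shows that $|h_i-h_{i+1}|\le C\log\Lambda$.

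If $\Lambda>L^{1/4}$, the last bound follows directly from (C.4). In both cases, (C.5) gives $|\delta(t)|\le\sigma(-L|u-\frac12|+C\log\Lambda)$, which implies (C.2). ∎

### C.2. Upper bound

**Lemma C.2.** *We have $\mathcal V\le C(1/n+1/L^2)$. At $\lambda=0$, we have $\mathcal V\le C/n$.*

*Proof.* The distance from $t$ to the nearest covariate has exponential tails. Since $|f^*(z)-f^*(t)|\le\sqrt{A|z-t|/n}$, we get $|\mathbb E\tilde p_0-p^*|\le C/\sqrt n$. Adding a point at $z$ can change $\tilde p_0(t)$ only if no covariate lies between $t$ and $z$. This has probability at most $Ce^{-c|t-z|}$. Lemma A.2 therefore gives
$$\mathbb E\langle g,\tilde p_0-p^*\rangle^2\le C\|g\|_2^2/n.\tag{C.6}$$
Set $D(t)=1$ off $\mathcal I_t$. It remains to bound the mean and variance of $\langle|g|,D\rangle$.

*Mean.* Let $\mathbb E^{z,z'}$ denote expectation with two covariates fixed at $z<z'$ and their labels drawn from the model. Let $\mathcal G$ be the intersection of $\mathcal I_t$ with the event that $(z,z')$ contains no covariate. Summing over the pair of observations adjacent to $t$ gives, for any bounded symmetric statistic $Y$,
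$$\mathbb E[Y\mathbf 1_{\mathcal I_t}]=\frac{n-1}n\int_0^\infty\!\!\int_0^1\rho(z)\rho(z')\,\mathbb E^{z,z'}[Y\mathbf 1_{\mathcal G}]\,\Delta\,du\,d\Delta.\tag{C.7}$$
Here $z=t-u\Delta$, $z'=z+\Delta$, and $\rho=0$ outside $[0,n]$.

Under $\mathbb E^{z,z'}$, the event $\mathcal G$ has probability at most $Ce^{-c\Delta}$, and $r_t$ has exponential tails. The first gap to the right of $z'$ is shorter than $s$ with probability at most $As$. For the second gap, a union bound over its two endpoints gives the bound $\int_0^\infty Ce^{-cv}A^2s\,dv\le Cs$. The same holds to the left of $z$. Hence
$$\mathbb E^{z,z'}[\Lambda^{1/2}\mathbf 1_{\mathcal G}]\le C(1+\Delta^{-1/2}).\tag{C.8}$$
Since $\min\{1,x\}\le x^{1/(4C_2)}$, the Cauchy–Schwarz inequality yields
$$\mathbb E^{z,z'}[D(t)\mathbf 1_{\mathcal G}]\le Ce^{-cL|u-1/2|}\,e^{-c\Delta}\,(1+\Delta^{-1/4}).\tag{C.9}$$
Substitution in (C.7) gives $\mathbb E[D(t)\mathbf 1_{\mathcal I_t}]\le C/L$. Also, $\mathbb P(\mathcal I_t^c)\le Ce^{-c\min\{t,n-t\}}$. Therefore $\|\mathbb ED\|_2^2\le C(L^{-2}+n^{-1})$.

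*Variance.* Let $\ell=\lfloor|t-z|/3\rfloor$, and suppose that $\ell\ge2/c_0$. Suppose also that $t$ is $\ell$-regular both before and after a point is added at $z$. Then $r_t\le\ell$ in both samples. Regularity at any smaller scale is decided by intervals shorter than $\ell$, which lie in $[t-2\ell,t+2\ell]$ and are unaffected. So $r_t$ and the observations within distance $r_t$ of $t$ are unchanged.

By Lemmas A.3 and A.2, any statistic $X(t)\in[-1,1]$ determined by these local data satisfies
$$\operatorname{Var}\langle g,X\rangle\le C\|g\|_2^2/n.\tag{C.10}$$
Applying this to $D$ and $|g|$ completes the proof. ∎

### C.3. Proof of Theorem 4.2

On $\mathcal I_t$, put $v=L(u-\frac12)$ and
$$\delta^\circ(t)=\mathbf 1\{y_i\ne y_{i+1}\}\,s_i\big[\sigma(-2v+H/2)-\mathbf 1\{v<0\}\big].$$
Set $\delta^\circ(t)=0$ off $\mathcal I_t$. Since $|H|\le3\log\Lambda$, we have $|\delta^\circ|\le D$.

Let $t=nx$, where $x\in(0,1)$ is a continuity point of the unscaled density. Write $\rho$ and $p$ for the values of the density and of $p^*$ there. In (C.7), change variables from $u$ to $v$. By (C.9), the resulting integrals for $L\,\mathbb E[|\delta-\delta^\circ|\mathbf 1_{\mathcal I_t}]$ and $L\,\mathbb E\delta^\circ$ have an integrable majorant independent of $n$.

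For fixed $(v,\Delta)$, (C.8) shows that $\mathcal G\cap\{\Lambda>L^{1/4}\}$ has probability tending to zero. On the rest of $\mathcal G$, Lemma C.1 gives $\delta-\delta^\circ\to0$. By dominated convergence,
$$L\,\mathbb E\big[|\delta(t)-\delta^\circ(t)|\mathbf 1_{\mathcal I_t}\big]\longrightarrow0.\tag{C.11}$$

Again for fixed $(v,\Delta)$, the probability of $\mathcal G$ tends to $e^{-\rho\Delta}$. Given $\mathcal G$, the gaps $\Delta_{i-1},\Delta_{i+1}$ converge in law to independent exponentials of rate $\rho$. Jointly with them, the labels $y_{i-1},\dots,y_{i+2}$ converge to independent $\mathrm{Bernoulli}(p)$ variables, independent of the gaps.

The integral over $v$ is
$$\int_{\mathbb R}\big[\sigma(-2v+H/2)-\mathbf 1\{v<0\}\big]\,dv=H/4.$$
In the limit, each of the two patterns with $y_i\ne y_{i+1}$ has probability $p(1-p)$. Given either pattern, $s_iH$ has mean $(2p-1)\,\mathbb E\log(1+\Delta/\Delta')$, where $\Delta'$ is exponential of rate $\rho$. Integrating against $\rho^2\Delta e^{-\rho\Delta}d\Delta$ gives
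$$L\,\mathbb E\delta^\circ(t)\longrightarrow\tfrac12p(1-p)(2p-1)\,\mathbb E\big[X_1\log(1+X_1/X_2)\big],\tag{C.12}$$
where $X_1,X_2$ are independent standard exponentials. The ratio $X_1/(X_1+X_2)$ is uniform and independent of $X_1+X_2$. So the last expectation equals $-2\int_0^1s\log(1-s)\,ds=3/2$.

The left sides of (C.11) and (C.12) are bounded uniformly in $t$, so both limits may be integrated over $x$. Three errors remain. The events $\mathcal I_t^c$ contribute $O(1/n)$ in mean to $\langle g,\delta\rangle$. By (C.10), $\langle g,\delta^\circ\rangle$ has standard deviation $O(n^{-1/2})$. By (C.6), $\langle g,\tilde p_0-p^*\rangle$ has second moment norm $O(n^{-1/2})$. All three are $o(1/L)$, which proves the theorem. ∎

## D. Proof of Theorem 4.1

**Upper bound.** Lemma A.1 reduces the claim to $\mathcal V\le C\psi_n(\lambda)$. Lemma B.3 proves this for $1\le\kappa\le n^2$, and Lemma C.2 proves it for $\kappa$ below a small constant. In all remaining cases, including bounded $n$, we have $\psi_n(\lambda)\ge c$ and $\mathcal V\le1$.

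**Lower bound for every rule.** Take $\mathcal P=\mathcal Q$ uniform on $[0,1]$, with the candidates $\pm x/\sqrt n$. Let either candidate be the truth. The Kullback–Leibler divergence between the two sample laws is at most $1/6$. By Pinsker's inequality, any rule selects the wrong candidate with probability at least $1/3$ under one of them. Its overhead is then at least $c/n$.

This settles $\lambda=0$ and bounded $n$. Here and below, repeating a candidate gives the case $m>2$.

**Small $\kappa$.** Take $\mathcal P=\mathcal Q$ uniform, $f^*(x)=x$, and the candidates $f^*$ and $f^*+g^*/L$. There is a universal $L_0\ge1$ such that the second candidate is selected with probability at least $1/2$ whenever $L_0\le L\le\sqrt n/L_0$. Otherwise, some sequence with $L\to\infty$ and $L=o(\sqrt n)$ would contradict Corollary 4.2.

The overhead in this range is thus at least $c/L^2$. For $L>\sqrt n/L_0$, the bound $c/n$ suffices. This proves the lower bound for $\kappa\le\kappa_0:=e^{-L_0}$.

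**Large $\kappa$.** For $\kappa\ge\kappa_1:=k_1^2$ and $\lambda\le\lambda_0$, Lemmas B.3 and B.4 provide an instance with $\mathcal V\le C\eta^4\le C'\|\beta\|_1^2$. By Lemma A.1, its overhead is at least $c\eta^4\asymp\psi_n(\lambda)$.

**Intermediate $\kappa$.** Let $\kappa_0\le\kappa\le\kappa_1$, so that $\psi_n(\lambda)\asymp1$. Take the instance just constructed for $\kappa_1$, which has $A=2$. Compress it from $[0,1]$ to $[0,b]$ with $b=\kappa/\kappa_1$, and extend the logits as constants beyond $b$.

By Appendix A.1, the compressed instance with penalty $\lambda$ has the same overhead as the original with penalty $\kappa_1/n^2$. That overhead is at least a positive constant. The compressed instance satisfies Assumption 4.1 with constant $2/b$, so $A_0=2\kappa_1/\kappa_0$ suffices. This is the only step that needs $A>2$. ∎

## E. Proof of Proposition 3.1

**Part 1.** Fix a sample with distinct covariates in $(0,1)$, and use the notation of Appendix C. In this part, constants may depend on the sample.

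If $M=\max f\ge1$, testing (A.1) with $(f-M+1)_+$ gives $\kappa/n\le ne^{1-M}$. By symmetry, $\|f\|_\infty\le L+O(1)$. All slopes of $f$ are then $O(L)$, so (A.1) gives $\sigma(-h_j)=O(\kappa L)$ for every $j$. Hence $h_j/L\to1$.

It follows that $f/L$ converges to the piecewise linear function through $(0,0)$ and the points $(t_j,s_j)$, constant after $t_n$. Except at $0$ and at midpoints of gaps, its sign is that of the nearest observation. This function also has least norm under the margin constraints. Indeed, clipping a feasible function to $[-1,1]$ does not increase its norm and makes it interpolate the $s_j$. Since $L/\log(1/\lambda)\to1$, part 1 follows.

**Part 2.** Work on $[0,1]$, and let $S_i$ be the Voronoi cell of $x_i$. Let $\pi(x)$ be the $\mathcal P$-mass between the second covariate to the left of $x$ and the second to its right, using the endpoints of $[0,1]$ if necessary. Uniform spacings give $\|\pi(x)\|_{(q)}\le Cq/n$. Every cell whose closure contains $x$ has $\mathcal Q$-mass at most $W\pi(x)$.

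Inequality (A.2) used only that the logits are bounded. Split each $T_j$ there as
$$T_j=\sum_i\varepsilon_i\int_{S_i}g_j\,d\mathcal Q+\sum_i\int_{S_i}g_j\,\big(p^*(x_i)-p^*\big)\,d\mathcal Q.$$

By the Cauchy–Schwarz inequality, the squared coefficients of the $\varepsilon_i$ sum to at most $W\int g_j^2\pi\,d\mathcal Q$. The Hoeffding and Minkowski inequalities then bound the $2q$-th moment norm of the first sum by $Cq\sqrt{W/n}$. Taking $q=\max\{1,\log m\}$ bounds the expected maximum of its square over $j$ by $CW\log^2m/n$.

Since $0\le p^*\le1$, the square of the second sum is, for every $j$, at most
$$\sum_i\mathcal Q(S_i)\sup_{S_i}|p^*-p^*(x_i)|\le2W\int\pi\,|dp^*|.$$
The right side has expectation at most $CWV/n$. Adding the two bounds completes the proof. ∎
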